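# The Price of Weight Tying in OT-Transformers: Hidden Clocks and Sharp Regularity Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The OT-Transformer of Kan et al. applies the same Transformer at every integration step, while its theory concerns an optimal velocity that may change with time. We ask whether one shared velocity field can reach that optimum, and how regular it can remain. For inputs with a density and a fixed number of steps, we show under a mild nondegeneracy condition that the optimal value is approached but never attained. Near-optimal fields must record the step number in the fine position of the hidden state. We determine the cost of this up to constants in every state dimension $N$. The least Lipschitz constant of an $\varepsilon$-optimal field is of order $\varepsilon^{-1/2-1/N}$ for $N\le2$ and $\varepsilon^{-1/2-1/(N-1)}$ for $N\ge3$. The least mean squared Jacobian is of order $\varepsilon^{-2}$, $\varepsilon^{-1}$ and $\log(1/\varepsilon)$ for $N=1,2,3$, and is bounded for $N\ge4$. More generally, for $1<p<\infty$ the $p$th moment of the Jacobian can stay bounded exactly when $p+\lfloor p\rfloor\le N$. Under a further nonlinearity condition, near-optimal tied models also lose stable forward propagation. One spare coordinate restores it.

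## 1 Introduction

Kinetic-energy penalties are a common way to regularize continuous-time neural networks [1, 2]. Kan et al. [3] bring this idea to Transformers. Their OT-Transformer uses a stack of Transformer blocks as a velocity field and penalizes its squared norm. Their optimal control analysis gives straight hidden trajectories and a Lipschitz bound on the terminal state, which they call stable forward propagation.

That analysis optimizes over time-dependent fields. The model, however, gives its blocks no time input and reuses them at every step [3, Algorithm 1]. Straight trajectories generally need a time input. One input may start at the point that another reaches after one step, and the two need different velocities there. This raises a question:

> *Can a single shared velocity field approach the optimum of the OT-Transformer objective, and how much regularity must it give up?*

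Call a field $\varepsilon$-optimal if its objective is within $\varepsilon$ of the time-dependent optimum. Our main results, Theorems 1–3, can be summarized as follows.

**Theorem (Price of Weight Tying, informal).** *There are $\varepsilon$-optimal tied fields for every $\varepsilon>0$, and none for $\varepsilon=0$. The best regularity they can have is given, up to constant factors, by Table 1.*

**Table 1.** Least possible size of an $\varepsilon$-optimal tied field. Without tying, every entry is $O(1)$.

| State dimension $N$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| Lipschitz constant | $\varepsilon^{-3/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-\frac12-\frac1{N-1}}$ |
| Mean squared Jacobian | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\log(1/\varepsilon)$ | $1$ |

Our contributions are the following.

- **Hidden clocks.** Every near-optimal tied field squeezes almost all of a fixed region of inputs into a set of vanishing volume. Membership in that set tells the field that a step has been taken.
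- **Sharp laws.** We prove matching upper and lower bounds for all entries of Table 1. The closest earlier results, on the $L^p$-density of iterates [4, 5], are qualitative.
- **A threshold for Jacobian penalties.** We identify exactly which moments of the Jacobian must blow up. The usual quadratic one [1] need not when $N\ge4$.
- **Loss of stability.** The Lipschitz constant of the whole input-to-terminal-state map diverges as well, even when the regularization is strong.

## 2 Background

**Notation.** We identify a hidden state of $n$ tokens in dimension $d$ with a vector in $\mathbb R^N$, where $N=dn$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, or the Lebesgue measure of a set. Let $Q=[0,1]^N$, and let $\operatorname{Lip}_Q$ be the Lipschitz constant on $Q$. Positive constants $c,C$ may depend on the training problem, including $N$ and the number of steps $M$, and on an exponent $p$. They never depend on the field or on $\varepsilon$. We write $a\asymp b$ if $cb\le a\le Cb$ for all small $\varepsilon$.

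**OT-Transformers.** After rescaling the terminal time to $1$, the training problem of [3] is to minimize

$$
J=\mathbb E\Big[G(X_M,y)+\frac{\lambda}{2M}\sum_{m=0}^{M-1}|f_m(X_m)|^2\Big],\qquad X_{m+1}=X_m+\frac1M f_m(X_m).\tag{1}
$$

Here $X_0$ is the embedded input and $y$ is the target. The prediction is $\sigma(\psi X_M)$, where $\psi$ is a matrix of operator norm $L$. Either $\sigma$ is the identity and $G$ is half the squared error, or $\sigma$ is the softmax and $G$ is the cross-entropy. In both cases

$$
\nabla G(z,y)=\psi^\top(\sigma(\psi z)-y),\qquad 0\preceq\nabla^2G\preceq L^2I.\tag{2}
$$

As in the non-parametric analysis of [3], the embedding and the readout are fixed, and the fields $f_m:\mathbb R^N\to\mathbb R^N$ are free.

## 3 Weight-Tied OT-Transformers

**Model Formulation.** Fix $M\ge2$. A model is *tied* if $f_0=\dots=f_{M-1}=f$. Its step map is $F=\mathrm{id}+f/M$, and its terminal map is the $M$-fold iterate $\Phi=F^M$.

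Let $J^*$ be the infimum of (1) over untied Borel fields. A tied field is *$\varepsilon$-optimal* if $J\le J^*+\varepsilon$. We study

$$
K(\varepsilon)=\inf_f\operatorname{Lip}_Q(f),\qquad B_p(\varepsilon)=\inf_f\mathbb E|\nabla f(X_0)|^p,
$$

where $f$ ranges over locally Lipschitz $\varepsilon$-optimal tied fields.

**The Untied Optimum.** The fields do not see the target, so it enters only through $\bar y(x)=\mathbb E[y\mid X_0=x]$. For $x\in Q$ define

$$
S(x)=\arg\min_z\Big\{G(z,\bar y(x))+\frac\lambda2|z-x|^2\Big\},\qquad u(x)=S(x)-x.
$$

Extend $u$ to $\mathbb R^N$ by composing it with the nearest-point projection onto $Q$. Put

$$
\varphi_m=\mathrm{id}+\tfrac mM u,\qquad \varphi=\varphi_1.
$$

Under the assumptions below, the optimal untied trajectories are the straight lines $X_m=\varphi_m(X_0)$. They are generated by Lipschitz fields (Lemma 1).

## 4 Theoretical Analysis

**Assumptions and Their Scope.** We assume throughout:

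- **(A1)** $X_0$ has a density on $Q$ bounded above and below by positive constants, $\mathbb E|y|^2<\infty$, and $\bar y$ is $\kappa$-Lipschitz.
- **(A2)** $\theta:=L(L+\kappa)/\lambda<1$.
- **(A3)** For some $x_*$, both $x_*$ and $\varphi(x_*)$ are interior to $Q$, and $u(\varphi(x_*))\ne u(x_*)$.

The mean-field formulation of [3] also works with an input density. For a constant target, (A2) is exactly its stability condition $\lambda>L^2$. Assumption (A3) says that the conflict described in Section 1 occurs somewhere. It holds for all large $M$ as soon as $(\nabla u)u\ne0$ at one interior point.

Our lower bounds apply to every architecture. Our upper bounds are non-parametric.

**Ill-posedness of the Tied Problem.** Tying leaves the optimal value unchanged but removes the minimizer.

**Theorem 1.** *The infimum of $J$ over tied Lipschitz fields is $J^*$, and no tied Borel field attains it. Moreover, there is a cube $U\subset Q$ such that every $\varepsilon$-optimal tied Borel field has a set $A$ with*

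$$
|A|\le C\varepsilon,\qquad \mathbb P(X_0\in U,\ X_1\notin A)\le C\varepsilon.
$$

Under the untied optimum $X_1$ has a bounded density, so the collapse is caused by tying. The proof is in Appendices B.2 and B.3.

**The Lipschitz Law.** Our main result gives the exact rate at which regularity is lost.

**Theorem 2.** *We have $K(\varepsilon)\asymp\varepsilon^{-\gamma_N}$, where*

$$
\gamma_N=\begin{cases}\frac12+\frac1N,&N=1,2,\\[2pt] \frac12+\frac1{N-1},&N\ge3.\end{cases}
$$

*The upper bound also holds for the Lipschitz constant on all of $\mathbb R^N$.*

The two formulas reflect two geometries. For $N\le2$ it is best to round most inputs to the vertices of a grid of mesh $\sqrt\varepsilon$. A $K$-Lipschitz rounding leaves a fraction $1/K$ of the inputs between vertices, which is too costly when $N\ge4$. There the field must keep time along the edges of the grid as well. For $N=3$ the two strategies have the same cost. The proof is in Appendices B.2 and B.4.

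**Jacobian Regularization.** A natural remedy is to penalize the Jacobian. The next theorem shows when such a penalty is forced to diverge.

**Theorem 3.**

1. *$B_2(\varepsilon)\asymp\varepsilon^{-2},\ \varepsilon^{-1},\ \log(1/\varepsilon),\ 1$ for $N=1$, $N=2$, $N=3$, $N\ge4$, respectively.*
2. *For $1<p<\infty$, the quantity $B_p(\varepsilon)$ stays bounded as $\varepsilon\to0$ if and only if $p+\lfloor p\rfloor\le N$.*
3. *For $N\ge5$ there are $\varepsilon$-optimal tied fields with $\mathbb E[\operatorname{lip}f(X_m)^2]\le C$ at every step $m<M$, where $\operatorname{lip}f(z)=\limsup_{z'\to z}|f(z')-f(z)|/|z'-z|$.*

Thus in high dimension the Jacobian can be bounded in mean square along all trajectories while the hidden states collapse and the Lipschitz constant diverges.

The threshold has a geometric meaning. A bounded $p$th moment suffices to squeeze space onto a set of dimension $\lfloor p\rfloor$. The field can be changed on that set at negligible cost exactly when its codimension is at least $p$. The proof is in Appendices B.2 and B.5.

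**Unstable Forward Propagation.** The irregularities of the individual steps could conceivably cancel in the terminal map. This is impossible unless $\varphi$ and $S$ commute.

- **(A4)** For some $x_\circ$, both $x_\circ$ and $S(x_\circ)$ are interior to $Q$, and $S(\varphi(x_\circ))\ne\varphi(S(x_\circ))$.

The inequality is equivalent to
$$u(\varphi(x_\circ))\ne(1-\tfrac1M)u(x_\circ)+\tfrac1Mu(S(x_\circ)).$$
It says that $u$ fails to be affine on three points of one optimal trajectory.

**Theorem 4.** *Assume also (A4). For small $\varepsilon$, every $\varepsilon$-optimal tied Borel field satisfies*

$$
\operatorname{Lip}_Q(\Phi)\ge c\,\varepsilon^{-1/N}.
$$

*If $z\mapsto\sigma(\psi z)$ is injective, the same bound holds for the prediction map $x\mapsto\sigma(\psi\Phi(x))$.*

The untied terminal map $S$ is $2$-Lipschitz, so its stability does not pass to tied models whose objective values approach $J^*$. The proof is in Appendix B.6.

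**A Spare Coordinate.** The familiar device of augmenting the state [6] removes this instability.

**Proposition 1.** *Append one coordinate that starts at $0$, is ignored by the readout, and is penalized like the others. The least Lipschitz constant on $\mathbb R^{N+1}$ of an $\varepsilon$-optimal tied field is then $\asymp\varepsilon^{-1/2}$. This order is achieved with straight trajectories and terminal map $x\mapsto(S(x),\tau)$, for a constant $\tau$.*

The proof is in Appendix B.7.

## 5 Examples

In both examples $X_0$ is uniform on $Q$, and $N\ge1$ and $M\ge2$ are arbitrary.

**Classification.** Take logits $(z_1,0)$ and let the label always be the first class. Then $G=\log(1+e^{-z_1})$, $L=1$ and $\kappa=0$. For $\lambda>1$ we have $u(x)=a(x_1)e_1$, where

$$
x_1=\log\Big(\frac1{\lambda a}-1\Big)-a,\qquad 0<a<\frac1{2\lambda}.
$$

The right side is strictly decreasing and strictly convex in $a$. Hence $a$ is strictly decreasing and strictly convex in $x_1$. Assumptions (A3) and (A4) hold at any interior point with $x_1=1/4$. All our results therefore apply to a problem with a single label, throughout the stability regime of [3].

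**Regression.** Take $\psi=I$, $\bar y(x)=x+x_1^2e_1$ and $\lambda>4$. Then $u(x)=x_1^2e_1/(1+\lambda)$, and (A3) and (A4) hold at the center of $Q$. The readout is injective, so Theorem 4 applies to the predictions themselves.

## 6 Discussion and Summary

Weight tying changes the effect of the transport penalty. With a time input, the optimum is regular. Without one, approaching the same value forces the model to build a clock at a fine spatial scale. Theorems 2 and 3 give the cost of that clock. A time input avoids the cost entirely, and a spare coordinate is enough to preserve stable predictions.

The results have three limitations. First, they concern the population objective with a full-dimensional density. They do not cover finite samples or discrete tokens, and they do not predict what gradient descent finds. Second, the constants depend on $M$, and we do not determine the law in the limit $M\to\infty$. Third, we do not claim that the exponent in Theorem 4 is sharp.

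## A Related Work

**Iterates and Autonomous Flows.** Humke and Laczkovich [4], on an interval, and Bhat and Gopalakrishna [5], on cubes, prove that second iterates of continuous self-maps are $L^p$-dense. The first assertion of Theorem 1 is a version of this phenomenon in which every intermediate iterate is prescribed. De Nitti and Fernández-Real [7] construct autonomous flows with prescribed initial and terminal measures, without optimizing kinetic energy. We know of no earlier sharp trade-off between accuracy and regularity for the tied objective.

**Looped Networks and Time Conditioning.** The works [8, 9] give approximation rates for the output of a repeated block in terms of the number of loops. They put no cost on the hidden trajectory. Helbling et al. [10] quantify the cost of hiding time in flow matching, and show that it is small when the data leave many directions unused. Their interpolation paths are fixed. In (1) the model chooses its own paths, which is what lets it create a clock when the data provide none.

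**Techniques.** Our construction uses the Federer–Fleming projection onto a grid skeleton [11]. Its zero-dimensional case is the staircase rounding used in [8, 9], and the role of the $\lfloor p\rfloor$-skeleton is classical for Sobolev maps [12]. Reading time from disjoint copies of one set is the idea behind Rokhlin towers in ergodic theory. Lemma 3 uses Lipschitz truncation [13, 14] and is a quantitative relative of the biting theorem for Jacobians [15].

## B Proofs of Theorems

### B.1 Reduction to Velocity Errors

For Borel fields define

$$
\xi_m=f_m(X_m)-u(X_0),\qquad \mathcal E=\frac1M\sum_{m=0}^{M-1}\mathbb E|\xi_m|^2.
$$

**Lemma 1.** *The map $u$ is bounded and $\theta$-Lipschitz, and each $\varphi_m$ is a bi-Lipschitz bijection of $\mathbb R^N$. The fields $v_m=u\circ\varphi_m^{-1}$ attain $J^*$, and all Borel fields satisfy*

$$
\frac\lambda2\,\mathcal E\le J-J^*\le\frac{\lambda+L^2}2\,\mathcal E.\tag{3}
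$$

*Proof.* On $Q$ we have $\lambda u(x)=-\nabla G(x+u(x),\bar y(x))$. Subtracting this identity at two points and using (2) gives

$$
(\lambda I+H)\Delta u=-H\Delta x+\psi^\top\Delta\bar y,
$$

where $H$ is an averaged Hessian with $0\preceq H\preceq L^2I$. Hence $|\Delta u|\le\theta|\Delta x|$. The claim about $\varphi_m$ follows from the contraction principle. The fields $v_m$ generate $X_m=\varphi_m(X_0)$; let $J_0$ be their objective value.

If $\mathcal E=\infty$, then $J=\infty$. Otherwise put $\bar\xi=M^{-1}\sum_m\xi_m=X_M-S(X_0)$. Differences $G(z,y)-G(z',y)$ are affine in $y$, so in $J-J_0$ we may replace $y$ by $\bar y(X_0)$.

The difference of the terminal losses is then $-\lambda u\cdot\bar\xi+R$, with $0\le R\le L^2|\bar\xi|^2/2$. The difference of the kinetic terms is $\lambda u\cdot\bar\xi+\frac\lambda{2M}\sum_m|\xi_m|^2$. Adding these and applying Jensen's inequality gives (3) with $J_0$ in place of $J^*$. In particular, $J_0=J^*$. ∎

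### B.2 Construction of a Hidden Clock

This subsection proves all upper bounds in Theorems 1–3.

Fix $j\in\{0,\dots,N-1\}$, $0<w\le\ell\le1$ and $0<\delta<1/2$. Constants do not depend on $w,\ell,\delta$. Let $\Sigma$ be the $j$-skeleton of the grid $\ell\mathbb Z^N$, that is, the set of points with at least $N-j$ coordinates in $\ell\mathbb Z$. Write $\langle\cdot\rangle$ for the mean of an $\ell\mathbb Z^N$-periodic function.

**Rounding.** Lemma 4 provides a map $q$, with $q-\mathrm{id}$ periodic, such that

$$
\begin{gathered}
|q-\mathrm{id}|\le C\ell,\qquad \operatorname{Lip}q\le C/\delta,\qquad \langle\mathbf 1_{q\notin\Sigma}\rangle\le C\delta^{j+1},\\
\langle|\nabla q|^p\rangle\le C\Big(1+\int_\delta^1s^{j-p}\,ds\Big).
\end{gathered}\tag{4}
$$

**Cutoffs.** The set $\Sigma_w=\{\operatorname{dist}(\cdot,\Sigma)\le w\}$ has volume fraction at most $C(w/\ell)^{N-j}$. We need a periodic Lipschitz function $\chi:\mathbb R^N\to[0,1]$ that equals $1$ near $\Sigma$ and vanishes outside $\Sigma_w$. We use two choices.

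The *linear cutoff* is $2-2\operatorname{dist}(\cdot,\Sigma)/w$, clipped to $[0,1]$. It satisfies

$$
\operatorname{Lip}\chi\le2/w,\qquad\langle|\nabla\chi|^p\rangle\le Cw^{-p}(w/\ell)^{N-j}.
$$

The *averaged cutoff* is the mean of the linear cutoffs with radii $w,w/2,\dots,w/2^{R-1}$. Their gradients have essentially disjoint supports. If $1<p\le N-j$, this gives $\langle|\nabla\chi|^p\rangle\le CR^{1-p}\ell^{j-N}$. We take $R$ large enough that this is at most $1$.

**The field.** Choose shifts $a_1,\dots,a_{M-1}\in[0,\ell)^N$ and set $a_M=0$. Put $P_m(x)=\varphi_m(x+a_m)$ and $b_0=M(P_1\circ q-\mathrm{id})$. For $1\le m<M$ define

$$
b_m=M(P_{m+1}\circ P_m^{-1}-\mathrm{id}),\qquad\chi_m=\chi\circ P_m^{-1}.
$$

The tied field is

$$
f=b_0+\sum_{m=1}^{M-1}\chi_m\,(b_m-b_0).
$$

All $b_m$ are bounded by $C$, and those with $m\ge1$ are $C$-Lipschitz. Hence $|f|\le C$ and, almost everywhere,

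$$
|\nabla f|\le C\Big(1+|\nabla q|+\sum_m|\nabla\chi|\circ P_m^{-1}\Big).
$$

Using (4), periodicity and a bi-Lipschitz change of variables, we obtain

$$
\begin{gathered}
\operatorname{Lip}f\le C(\delta^{-1}+\operatorname{Lip}\chi),\\
\mathbb E|\nabla f(X_0)|^p\le C\Big(1+\int_\delta^1s^{j-p}\,ds+\langle|\nabla\chi|^p\rangle\Big).
\end{gathered}\tag{5}
$$

**Accuracy.** Call an input $x$ *good* if the following hold for all $k,m\in\{1,\dots,M-1\}$:

- $q(x)\in\Sigma$;
- $P_k^{-1}(x)\notin\Sigma_w$;
- $P_k^{-1}(P_m(q(x)))\notin\Sigma_w$ when $k\ne m$.

For good $x$ we have $f(x)=b_0(x)$, and $f=b_m$ in a neighborhood of $P_m(q(x))$ for $1\le m<M$. By induction, $X_m=P_m(q(x))$ for $1\le m\le M$. Thus $|X_m-\varphi_m(x)|\le C\ell$, and taking differences gives $|\xi_m|\le C\ell$. For all other inputs, $|\xi_m|\le C$.

Draw the shifts independently and uniformly. If $z$ does not depend on $a_k$, then $P_k^{-1}(z)=\varphi_k^{-1}(z)-a_k$ is uniform modulo $\ell\mathbb Z^N$. By a union bound and Fubini's theorem, some choice of shifts satisfies

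$$
\mathbb P(X_0\text{ is not good})\le C\beta,\qquad\mathcal E\le C(\ell^2+\beta),\qquad\beta:=\delta^{j+1}+(w/\ell)^{N-j}.\tag{6}
$$

**Choice of parameters.** Take

$$
\ell=\varepsilon^{1/2},\qquad\delta=\varepsilon^{1/(j+1)},\qquad w=\varepsilon^{1/2+1/(N-j)}.
$$

By (3) and (6), the field is $C\varepsilon$-optimal. This suffices after rescaling $\varepsilon$, and it proves the first assertion of Theorem 1. The regularity bounds follow from (5).

- *Theorem 2.* Use the linear cutoff, with $j=0$ for $N\le2$ and $j=1$ for $N\ge3$. Then $w\le\delta$, so $\operatorname{Lip}f\le C/w=C\varepsilon^{-\gamma_N}$.
- *Theorem 3(1), $N=1$.* Use $j=0$ and the linear cutoff. This gives $B_2\le C(\varepsilon^{-1}+\varepsilon^{-2})$.
- *Theorem 3(1), $N\ge2$.* Use $j=\min(N-2,2)$ and the averaged cutoff. The integral in (5) is $O(\varepsilon^{-1})$, $O(\log(1/\varepsilon))$ and $O(1)$ for $j=0,1,2$, respectively.
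- *Theorem 3(2), sufficiency.* Use $j=\lfloor p\rfloor$. The averaged cutoff is available because $p\le N-j$. The integral is bounded because $p<j+1$.

For Theorem 3(3), keep $\ell=\varepsilon^{1/2}$, but take $j=2$, the linear cutoff and $\delta=w$. Since $N\ge5$, we can choose $w\le\ell$ so small that

$$
\beta w^{-2}=w+w^{N-4}\ell^{2-N}\le1.
$$

Then $\mathcal E\le C\varepsilon$, and (5) gives the required bound for $m=0$. For $m\ge1$, we have $\operatorname{lip}f(X_m)\le C$ on good inputs, and the remaining inputs contribute at most $C\beta w^{-2}\le C$. ∎

### B.3 Collapse of Hidden States

By (A3) and continuity, there are closed cubes $U$ and $V$ in the interior of $Q$, centered at $x_*$ and $\varphi(x_*)$, and numbers $\eta,r_0>0$ such that

$$
B(\varphi(x),r_0)\subset V,\qquad|u(x)-u(z)|\ge4\eta\qquad(x\in U,\ z\in V).
$$

For an $\varepsilon$-optimal tied field, set

$$
\begin{gathered}
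h=|f-u|,\qquad g=F-\varphi=(f-u)/M,\\
A=\{z\in V:h(z)\ge3\eta\},\qquad Z=\{x\in U:F(x)\notin A\}.
\end{gathered}
$$

**Lemma 2.** $\ \int_Qh^2+|A|+|Z|\le C\varepsilon$.

*Proof.* By (3) and (A1), the terms $m=0$ and $m=1$ of $\mathcal E$ give

$$
\int_Qh^2\le C\varepsilon,\qquad\int_Q|f\circ F-u|^2\le C\varepsilon.
$$

The first bound implies $|A|\le C\varepsilon$. Outside a set of measure $C\varepsilon$, a point $x\in U$ satisfies $|g(x)|<r_0$ and $|f(F(x))-u(x)|\le\eta$. For such a point, $F(x)\in V$ and $h(F(x))\ge4\eta-\eta$. Hence $x\notin Z$. ∎

This is the collapse statement of Theorem 1. If a tied field attained $J^*$, we would have $F=\varphi$ almost everywhere on $Q$ and $|A|=|Z|=0$. Almost all of $U$ would then lie in the null set $\varphi^{-1}(A)$, which is impossible. This completes the proof of Theorem 1. ∎

### B.4 Lower Bound for the Lipschitz Constant

We show that $A$ is spread throughout a fixed region at scale $\sqrt\varepsilon$, and that it contains long pieces of curves unless the Lipschitz constant is at least of order $1/\varepsilon$. Since $\theta/M<1/2$, we have $|\varphi(x)-\varphi(x')|\ge|x-x'|/2$.

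**Step 1: separated points.** Let $U_0$ be the cube concentric with $U$ and of half its side. Put $\ell=C_1\sqrt\varepsilon$. For $x\in U_0$, let $I_x$ be the segment from $x$ to $x+6\ell e_1$, which lies in $U$ when $\varepsilon$ is small. Call $x$ *regular* if:

- $x\notin Z$;
- $|g|\le\ell$ at both endpoints of $I_x$;
- $I_x\cap Z$ has length at most $C_1\varepsilon\ell$.

By Lemma 2, Markov's inequality and Fubini's theorem, these conditions fail on sets of measure at most $C\varepsilon$, $C/C_1^2$ and $C/C_1$, respectively. Fix $C_1$ so large that, for small $\varepsilon$, the regular points fill at least half of $U_0$.

A maximal $12\ell$-separated family of regular points $x_i$ has at least $c\ell^{-N}$ members. Their images $z_i=F(x_i)$ satisfy

$$
z_i\in A,\qquad|z_i-z_k|\ge6\ell-2\ell=4\ell\quad(i\ne k).\tag{7}
$$

**Step 2: volume.** Let $K=1+\operatorname{Lip}_Qf$. Both $h$ and $F$ are $K$-Lipschitz on $Q$. Put $w=\min(\eta,\operatorname{dist}(V,\partial Q))/K$. Every ball of radius $w$ centered in $A$ lies in $Q\cap\{h\ge2\eta\}$, a set of measure at most $C\varepsilon$. Therefore, for $w'\le w$,

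$$
\text{every }2w'\text{-separated subset of }A\text{ has at most }C\varepsilon(w')^{-N}\text{ points}.\tag{8}
$$

Apply (8) to the points $z_i$ with $w'=\min(w,\ell)$. This gives $(w'/\ell)^N\le C\varepsilon$. For small $\varepsilon$ it follows that $w<\ell$ and

$$
K\ge c\,\varepsilon^{-1/2-1/N}.
$$

This proves Theorem 2 for $N\le2$.

**Step 3: curves.** Let $N\ge3$. If $C_1K\varepsilon>1/2$, we are done because $\gamma_N\le1$. Suppose instead that $C_1K\varepsilon\le1/2$, and consider

$$
t\longmapsto|F(x_i+te_1)-z_i|,\qquad0\le t\le6\ell.
$$

This function is $K$-Lipschitz. It starts at $0$ and ends at a value of at least $3\ell-2\ell=\ell$, so it takes every value in $[0,\ell]$. The values it takes when $x_i+te_1\in Z$ form a set of measure at most $KC_1\varepsilon\ell\le\ell/2$.

Hence the radii in $[0,\ell]$ for which the sphere about $z_i$ meets $A$ form a set of measure at least $\ell/2$. Select at least $\ell/(8w)$ such radii that are $2w$-separated, and choose a point of $A$ on each of these spheres. By (7), points chosen for different $i$ are at least $2\ell\ge2w$ apart. Now (8) yields

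$$
c\,\ell^{-N}\frac\ell w\le C\varepsilon w^{-N}.
$$

Thus $w\le C\ell\varepsilon^{1/(N-1)}$, that is, $K\ge c\varepsilon^{-1/2-1/(N-1)}$. This completes the proof of Theorem 2. ∎

### B.5 Lower Bounds for the Jacobian

Fix $1<p<\infty$, let $f$ be locally Lipschitz and $\varepsilon$-optimal, and put $B=1+\int_Q|\nabla f|^p$. Then $\int_Q(|\nabla g|^p+|\nabla h|^p)\le CB$.

Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|\nabla g|\mathbf 1_U$. We use the maximal theorem, which gives $\int\mathcal M^p\le CB$. We also use the pointwise inequality [13, 14]

$$
|g(x)-g(x')|\le C|x-x'|\big(\mathcal M(x)+\mathcal M(x')\big),\tag{9}
$$

valid for $x,x'\in U$ outside a null set.

**Lemma 3.** *Let $1\le k\le N-1$, and let $\pi$ be the projection onto the first $k$ coordinates. For every $\Lambda\ge1$,*

$$
c\le|\pi A|+C\Lambda^k\big(\varepsilon+|\{\mathcal M>\Lambda\}|\big).\tag{10}
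$$

*If also $k\le p$, then for small $\varepsilon$,*

$$
c\le|\pi A|+C\sqrt\varepsilon+\frac{CB}{\log(1/\varepsilon)}.\tag{11}
$$

*Proof.* Fix a product $D\times D'\subset U$ of closed balls of radius $r$ in $\mathbb R^k$ and $\mathbb R^{N-k}$. Let

$$
W=\{x\in U\setminus Z:\mathcal M(x)\le\Lambda,\ |g(x)|\le r/4\},
$$

with the null set from (9) removed. By Lemma 2, $|U\setminus W|\le C\varepsilon+|\{\mathcal M>\Lambda\}|$.

By (9), $g$ is $C\Lambda$-Lipschitz on $W$. Extend it to $\mathbb R^N$ by Kirszbraun's theorem, and project its values onto the ball of radius $r/4$. Call the result $\tilde g$. The map $\tilde F=\varphi+\tilde g$ is $C\Lambda$-Lipschitz and agrees with $F$ on $W$.

On each slice $D\times\{b\}$, the map $\pi\tilde F$ is the sum of the identity, a $\frac12$-Lipschitz map, and a continuous map bounded by $r/4$. By Lemma 5, its image contains a ball of radius $r/4$. The part of the slice in $W$ is mapped into $\pi A$. The $k$-dimensional measure of the remaining part grows by a factor of at most $C\Lambda^k$. Averaging over $b\in D'$ gives (10).

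For (11), the layer-cake formula gives

$$
\int_1^{\varepsilon^{-1/(2k)}}\Lambda^p\,|\{\mathcal M>\Lambda\}|\,\frac{d\Lambda}\Lambda\le CB.
$$

So some $\Lambda$ in this range satisfies $\Lambda^p|\{\mathcal M>\Lambda\}|\le CB/\log(1/\varepsilon)$. Insert it into (10), using $\Lambda^k\le\Lambda^p$ and $\Lambda^k\varepsilon\le\sqrt\varepsilon$. ∎

**Proof of Theorem 3(1).** Take $p=2$. By the Cauchy–Schwarz inequality,

$$
\int_Q|\nabla(h^2)|\le C\sqrt{\varepsilon B}.\tag{12}
$$

*Case $N=1$.* Consider the intervals of radius $\ell$ about the points in (7). They are disjoint, lie in $Q$, and number at least $c/\ell$. At most $C\varepsilon/\ell$ of them lie entirely in $\{h>\eta\}$. On each of the others, $h^2$ has variation at least $8\eta^2$. Thus (12) gives $c/\sqrt\varepsilon\le C\sqrt{\varepsilon B}$, so $B\ge c\varepsilon^{-2}$.

*Cases $N=2,3$.* Take $k=N-1$. Each fiber of $\pi$ in $Q$ is a unit segment. On a fiber that meets $A$,

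$$
9\eta^2\le\max h^2\le\int h^2+\int|\partial_N(h^2)|.
$$

Integrating over $\pi A$ and using (12) gives $|\pi A|\le C\sqrt{\varepsilon B}$.

For $N=2$, put $\Lambda=\sqrt{B/\varepsilon}$ in (10). Since $|\{\mathcal M>\Lambda\}|\le C\varepsilon$, we get $c\le C\sqrt{\varepsilon B}$, so $B\ge c/\varepsilon$.

For $N=3$, inequality (11) gives $c\le C\sqrt{\varepsilon B}+CB/\log(1/\varepsilon)$, so $B\ge c\log(1/\varepsilon)$.

*Case $N\ge4$.* By (A3), $u$ is not constant. By Lemma 2, $f$ therefore stays a positive distance from the constants in $L^2(Q)$ when $\varepsilon$ is small. Poincaré's inequality gives $\int_Q|\nabla f|^2\ge c$. ∎

**Proof of Theorem 3(2), necessity.** Suppose that $p+\lfloor p\rfloor>N$ and that $B$ is bounded along a sequence with $\varepsilon\to0$. Put $k=\min(\lfloor p\rfloor,N-1)$. The fibers of $\pi$ in $Q$ are unit cubes of dimension $N-k<p$.

Consider a fiber on which $\int|\nabla h|^p\le R$. By Morrey's inequality, $h$ has a Hölder bound there that depends only on $R$, $p$ and $N$. If the fiber meets $A$, it therefore carries $\int h^2\ge c_R>0$. Fubini's theorem now gives

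$$
|\pi A|\le CB/R+C\varepsilon/c_R.
$$

Letting $\varepsilon\to0$ and then $R\to\infty$ shows that $|\pi A|\to0$. For $N\ge2$ this contradicts (11).

For $N=1$ the only fiber is $Q$, and the same argument shows that $A$ is eventually empty. Then $Z=U$, contradicting Lemma 2. ∎

### B.6 Unstable Forward Propagation

Suppose the first assertion of Theorem 4 fails. Then there is a sequence of $\varepsilon$-optimal fields with $\varepsilon\to0$ and $\varepsilon\Lambda^N\to0$, where $\Lambda=2+\operatorname{Lip}_Q\Phi$.

**Uniform convergence.** Since $\Phi-S=\bar\xi$, we have $\int_Q|\Phi-S|^2\le C\varepsilon$. If $|\Phi-S|\ge2t$ at some point, with $t\le1$, then $|\Phi-S|\ge t$ on a subset of $Q$ of measure at least $c(t/\Lambda)^N$. This forces $t^{N+2}\le C\varepsilon\Lambda^N$. Hence $\Phi\to S$ uniformly on $Q$.

**Commutation.** By (A4) and the convexity of $Q$, we can choose a closed ball $D\subset Q$ about $x_\circ$ and $t>0$ with the following property. Whenever $x\in D$, $|a-\varphi(x)|\le t$ and $|b-S(x)|\le t$, we have

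$$
a,b\in Q,\qquad|S(a)-\varphi(b)|>2t.
$$

Let $Y=\{x\in Q:|F(x)-\varphi(x)|>t\}$, so that $|Y|\le C\varepsilon$. Go far enough along the sequence that $|\Phi-S|\le t$ on $Q$.

For $x\in D\setminus Y$, put $a=F(x)$ and $b=\Phi(x)$. Because the model is tied, $F(b)=F^{M+1}(x)=\Phi(a)$. Therefore

$$
|F(b)-\varphi(b)|\ge|S(a)-\varphi(b)|-t>t,
$$

which means that $b\in Y$. It follows that $\Phi(D)\subset Y\cup\Phi(Y)$, and so

$$
|\Phi(D)|\le C\varepsilon(1+\Lambda^N)\to0.
$$

On the other hand, $\Phi=\mathrm{id}+u+(\Phi-S)$, and the last term tends to zero uniformly. By Lemma 5, $\Phi(D)$ eventually contains a ball of fixed radius. This is a contradiction.

**Predictions.** Suppose $z\mapsto\sigma(\psi z)$ is injective, and let $\Lambda'$ be the Lipschitz constant on $Q$ of the prediction map. For regression, $\operatorname{Lip}_Q\Phi\le C\Lambda'$ is immediate.

For the softmax, suppose that $\varepsilon\to0$ and $\varepsilon(\Lambda')^N\to0$. The argument for uniform convergence shows that the predictions converge uniformly to $\sigma(\psi S)$. Their entries are therefore bounded away from zero. Taking logarithms and subtracting the mean recovers $\psi\Phi$ modulo constant vectors, with Lipschitz constant at most $C\Lambda'$. By injectivity, this determines $\Phi$ linearly. Thus $\operatorname{Lip}_Q\Phi\le C\Lambda'$, contradicting the first assertion. ∎

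### B.7 A Spare Coordinate

The proof of Lemma 1 applies with $(u,0)$ in place of $u$, and $J^*$ is unchanged.

For the upper bound, let $v(z,t)$ interpolate the fields $v_m(z)$ linearly between the times $t=m/M$, and keep it constant in $t$ outside that range. Set

$$
f(z,s)=\big(v(z,s/\tau),\ \tau\big),\qquad\tau=\sqrt{2\varepsilon/\lambda}.
$$

Then $X_m=(\varphi_m(x),m\tau/M)$, $J=J^*+\varepsilon$ and $\operatorname{Lip}f\le C/\tau$.

For the lower bound, regard $\xi_m$ as a function of the input $x$. We have $X_1=(\varphi(x),0)+\xi_0(x)/M$. Comparing $f(X_1)$ with $f(\varphi(x),0)$ gives, for $x\in U$,

$$
4\eta\le|u(\varphi(x))-u(x)|\le|\xi_0(\varphi(x))|+\frac{\operatorname{Lip}f}M|\xi_0(x)|+|\xi_1(x)|.
$$

Take $L^2(U)$ norms and use that $\varphi$ is bi-Lipschitz with $\varphi(U)\subset Q$. We obtain $c\le C(1+\operatorname{Lip}f)\sqrt\varepsilon$, which proves Proposition 1. ∎

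## C Auxiliary Lemmas

The first lemma is an explicit form of the Federer–Fleming projection.

**Lemma 4.** *There is a map $q:\mathbb R^N\to\mathbb R^N$, with $q-\mathrm{id}$ periodic, that satisfies (4).*

*Proof.* By scaling, assume $\ell=1$. Let $t(x)$ be the $(j+1)$th smallest of the numbers $\operatorname{dist}(x_i,\mathbb Z+\frac12)$. Put $r=\max(t,\delta)$. This function is $1$-Lipschitz and takes values in $[\delta,\frac12]$. On the grid cube with center $o$, define

$$
q_i(x)=o_i+\frac12\operatorname{clip}_{[-1,1]}\Big(\frac{x_i-o_i}{r(x)}\Big).
$$

If $x_i$ is an integer, then $q_i(x)=x_i$, so the definitions agree on common faces. Each grid cube is mapped into itself, and $|\nabla q_i|\le1/r\le1/\delta$ almost everywhere.

If $t(x)\ge\delta$, then at least $N-j$ coordinates satisfy $|x_i-o_i|\ge r(x)$, so $q(x)\in\Sigma$. A union bound gives $\langle\mathbf 1_{t<s}\rangle\le Cs^{j+1}$. This proves the third estimate in (4). It also proves the fourth, because

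$$
\langle r^{-p}\rangle=1+p\int_\delta^1s^{-p-1}\langle\mathbf 1_{r<s}\rangle\,ds\le1+C\int_\delta^1s^{j-p}\,ds.\qquad∎
$$

The second lemma is a standard consequence of Brouwer's theorem.

**Lemma 5.** *Let $D\subset\mathbb R^k$ be a closed ball of radius $r$, and let $\Psi=\mathrm{id}+\Psi_1+\Psi_2$ on $D$. Suppose that $\operatorname{Lip}\Psi_1\le\alpha<1$, that $\Psi_2$ is continuous, and that $|\Psi_2|\le(1-\alpha)r/2$. Then $\Psi(D)$ contains a ball of radius $(1-\alpha)r/2$.*

*Proof.* Let $x_0$ be the center of $D$, and suppose that $|\zeta-x_0-\Psi_1(x_0)|\le(1-\alpha)r/2$. The map $x\mapsto\zeta-\Psi_1(x)-\Psi_2(x)$ is continuous and sends $D$ into itself. By Brouwer's theorem it has a fixed point $x$, and then $\Psi(x)=\zeta$. ∎
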